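# The Price of Adaptivity under a Known Policy: Batches, Sparsity and Stability in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately one coefficient of a $d$-dimensional Gaussian linear model can be estimated from adaptively collected data when the collection policy is known exactly. The price of adaptivity is the minimax squared error, in units of the variance that the realized design would give had it been fixed in advance. Existing lower bounds on this price use policies that are updated throughout the experiment. We show that the price of $B$ batches is $\Theta(Bd)$ for every $B\ge3$. In an $s$-sparse model, three batches force an error of order $\sqrt{s\log d/n}$ even under a restricted eigenvalue condition, so no debiasing method improves on the Lasso. Two batches are polynomially cheaper: their price lies between $d^{2/3}$ and $d^{3/4}$, and the minimax $p$-th moment is $\Theta(d^{(p-1)/2}\log d)$ for every $p>4$. Finally, if the normalized Gram matrix is within $\delta$ of the identity, the price is $\Theta(1+\delta^2d)$. This gives the sharp form of the Lai–Wei stability condition in growing dimension.

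*Keywords:* adaptive experiment, batched design, debiasing, minimax lower bound, sparsity

## 1 Introduction

Clinical trials, recommendation systems and pricing experiments often choose later measurements in light of earlier outcomes. When the experiment ends, the analyst typically wants one number, such as a treatment effect, together with its uncertainty. The feedback from outcomes to covariates biases the usual estimators of that number.

The bias grows with the number of nuisance parameters. Each of them leaves a small estimation error, and an adaptive policy can align all these errors with the coefficient of interest. We ask when an analyst who has the policy's source code can undo this alignment.

### 1.1 Adaptive Linear Regression

In adaptive linear regression, a policy selects covariates from past data and observes noisy linear responses. For a fixed design, least squares estimates the first coefficient with a variance $V$ that can be read off the Gram matrix. For adaptive designs, Khamaru et al. (2021) proved that the minimax squared error can exceed $V$ by a factor of order $d\log n$ when the sample size $n$ is large. Lattimore (2023) proved a related bound in continuous time. Lin et al. (2023) studied how the loss depends on the number of adaptively chosen covariates.

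These lower bounds revise the design continually. Practical experiments usually have only a few batches, and there is a substantial positive theory for them. Zhang et al. (2020) apply least squares within each batch, which requires the target to be identified from a single batch. Deshpande et al. (2023) debias the Lasso for two batches under conditions on the covariate distribution in each.

A second safeguard is stability. In fixed dimension, least squares is asymptotically normal if the Gram matrix is asymptotically deterministic (Lai and Wei, 1982).

To our knowledge, three questions remain open between these positive and negative results.

1. *How does the price depend on the number of batches, and how many are needed to make it linear in $d$?*
2. *Can the Lasso always be debiased when the policy is known and the realized design is well conditioned?*
3. *How stable must a design be, in growing dimension, for any estimator to be $\sqrt n$-consistent?*

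Showing that a particular estimator is biased does not answer them, because a known policy might allow the bias to be computed and removed.

### 1.2 Main Contributions

*Price of Batches.* We determine the order of the price for every $B\ge3$, and we show that three is exactly the number of batches at which it becomes linear in $d$. With errors measured in units of $\sqrt V$, the rates are as follows.

| Batches | Mean squared error | $p$-th moment, $p>4$ |
|---|---|---|
| $B=1$ (classical) | $1$ | $\Theta(1)$ |
| $B=2$ | between $d^{2/3}$ and $d^{3/4}$ | $\Theta(d^{(p-1)/2}\log d)$ |
| $B\ge3$ | $\Theta(Bd)$ | $\Theta((Bd)^{p/2})$ |

We do not determine the exact exponent of the two-batch mean squared error.

*Impossibility of Sparse Debiasing.* The second question has a negative answer. We construct a deterministic three-batch policy whose design always satisfies a restricted eigenvalue condition and always has $V=O(1/n)$. Under this policy, one coordinate is as hard to estimate as the whole sparse vector.

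*Sharp Stability Threshold.* If the normalized Gram matrix is within $\delta$ of the identity in operator norm, the price is $\Theta(1+\delta^2d)$. Stability therefore guarantees the parametric rate exactly when $\delta=O(d^{-1/2})$.

### 1.3 Other Related Works

*Debiasing.* The debiased Lasso was developed for nonadaptive designs (Zhang and Zhang, 2014; Javanmard and Montanari, 2014), where the optimal interval length is $n^{-1/2}+s\log d/n$ (Cai and Guo, 2017). Adaptive versions use predictable weights (Deshpande et al., 2018) or known selection probabilities (Hadad et al., 2021; Lin, Khamaru and Wainwright, 2023). Our lower bounds show that their conditions on the sampling process cannot be replaced by good conditioning of the final design. Like Khamaru et al. (2021), our first bound compares two Gaussian priors. A sign symmetry lets us match their data distributions exactly, a whole batch at a time.

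*Estimation after selection.* The two-batch problem reduces to estimating a linear functional chosen from the same data. This generalizes estimating the mean of a selected population (Sackrowitz and Samuel-Cahn, 1986). Our upper bound controls the sensitivity of a risk to the noise level through the $\sqrt d$ fluctuations of the noise energy. Chayes et al. (1986) used a similar device for disordered systems.

*Coding arguments.* Elder (2016) used error-correcting codes to make posteriors ambiguous in adaptive data analysis. We use random constellations at the critical density of Poltyrev (1994); see also Ingber et al. (2013). Our sparse construction combines superposition codes (Joseph and Barron, 2012) with soft covering (Wyner, 1975).

## 2 Batched Policies and the Price of Adaptivity

### 2.1 Model

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. The letters $c,C$ denote positive absolute constants, and $C_p$ and $\asymp_p$ allow dependence on $p$.

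Let $\beta\in\mathbb R^d$ be unknown, with target $\tau=\beta_1$. For $b=1,\dots,B$, a *$B$-batch policy* chooses a matrix $X_b$ with $d$ columns and observes
$$y_b=X_b\beta+\xi_b .$$
The choice may depend on earlier batches and on independent randomness. The entries of $\xi_b$ are fresh $N(0,1)$ variables. Define
$$S=\sum_{b=1}^BX_b^\top X_b,\qquad V^{-1}=\min_{v:\,v_1=1}v^\top Sv .$$
We consider policies with $V<\infty$ almost surely. Then $a=S^{+}e_1$ satisfies $Sa=e_1$ and $\sum_b\|X_ba\|^2=V$. The least squares estimator $\hat\tau_{\rm LS}=\sum_b\langle X_ba,y_b\rangle$ obeys
$$\hat\tau_{\rm LS}-\tau=\sum_{b=1}^B\langle X_ba,\xi_b\rangle. \tag{1}$$
For a fixed design this error is exactly $N(0,V)$. For $p\ge2$, we study
$$\mathcal R_p(B,d)=\sup_{\text{policy}}\ \inf_{\hat\tau}\ \sup_{\beta\in\mathbb R^d}\ \mathbb E_\beta\frac{|\hat\tau-\tau|^p}{V^{p/2}},$$
and we call $\mathcal R_2(B,d)$ the *price*. The estimator is chosen after the policy and has unlimited computing power.

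Multiplying every $X_b$ by $\sqrt n$ and dividing $\beta$ by $\sqrt n$ changes neither the responses nor the normalized error. Our constructions therefore use unit scale.

### 2.2 An Alternating Policy

Let $k=\lfloor(d-1)/2\rfloor$ and write $\beta=(\tau,\theta^{\rm odd},\theta^{\rm even})$, with both blocks in $\mathbb R^k$. If a coordinate is left over, it is measured once in the first batch and plays no other role. Let $\theta_{[b]}$ be the block with the parity of $b$.

> **Algorithm 1 (alternating policy).** For $b=1,\dots,B$:
>
> 1. Compute $\mu_b=\sum_{j<b,\ b-j\text{ even}}2^{-j/2}w_j$ and $\nu_b=\sum_{j<b,\ b-j\text{ odd}}2^{-j/2}w_j$.
> 2. Take the $k$ linear measurements $y_b=2^{(b-1)/2}\big(\theta_{[b]}-\tau\nu_b/\sqrt k\big)+\xi_b$.
> 3. Set $w_b=\big(y_b-2^{(b-1)/2}\mu_b\big)/\sqrt2$.

We analyze it under the prior
$$\tau=\zeta\sqrt k,\qquad\theta^{\rm odd}=g,\qquad\theta^{\rm even}=\zeta g, \tag{2}$$
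where $\zeta$ is a uniform sign and $g\sim N(0,I_k)$ is independent of it. The two signs give different predictions for the next block, and the coefficient of $\tau$ cancels this difference exactly. That coefficient also changes between visits to the same block, so the Gram matrix reports growing information about $\tau$.

### 2.3 Minimax Rate

**Theorem 1.** *For all $B\ge3$ and $d\ge3$,*
$$\frac{(B-2)\lfloor (d-1)/2\rfloor}{10}\ \le\ \mathcal R_2(B,d)\ \le\ (B-1)d+1 .$$
*Moreover, $\mathcal R_p(B,d)\asymp_p(Bd)^{p/2}$ for every $p\ge2$. Least squares attains the upper bounds.*

From three batches on, knowledge of the policy thus improves on least squares by at most a constant factor in the worst case. The loss persists for well-conditioned designs.

**Corollary 1.** *There is a deterministic three-batch policy that always has $I/32\preceq S\preceq9I$ and $V\le10$, and under which every estimator satisfies*
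$$\sup_\beta\mathbb P_\beta\big(|\hat\tau-\tau|\ge\sqrt k\big)\ge\frac12-\frac{16}k .$$

## 3 Impossibility of Debiasing under Sparsity

We now let $d$ exceed the number $n$ of observations and assume $\|\beta\|_0\le s$.

**Assumption 1 (Regular design).** The policy takes at most $n$ observations. For every realization, $V\le\kappa/n$ and
$$\kappa^{-1}\|v\|^2\le v^\top Sv/n\le\kappa\|v\|^2\qquad\text{whenever }\|v\|_1\le4\sqrt s\,\|v\| .$$

The eigenvalue bounds are the usual conditions for the Lasso. The bound on $V$ says more. If the same matrix had been fixed in advance, $\tau$ would have an unbiased Gaussian estimator with variance $O(1/n)$, even without sparsity.

**Theorem 2.**

*(a) Under Assumption 1, for any number of batches, the Lasso satisfies $\|\hat\beta-\beta\|\le12\kappa^{3/2}\sqrt{s\log d/n}$ with probability at least $1-2/d$.*

*(b) Suppose $d\ge C$, $3\le s\le d^{1/4}$ and $n\ge Cs\log d$. There is a deterministic three-batch policy that satisfies Assumption 1 with an absolute constant $\kappa$, and for which*
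$$\inf_{\hat\tau}\sup_{\|\beta\|_0\le s}\mathbb P_\beta\Big(|\hat\tau-\tau|\ge c\sqrt{s\log d/n}\Big)\ge\frac13 .$$

The first coordinate of the uncorrected Lasso is therefore minimax rate optimal over this class of policies. Part (b) also applies to the midpoint of a confidence interval. Hence, for some $\beta$, any interval with uniform 90% coverage has length at least $2c\sqrt{s\log d/n}$ with probability at least $1/5$.

## 4 Partial Debiasing with Two Batches

### 4.1 Upper Bound

For $B=2$, put $u=X_1a/\sqrt V$ and $u'=X_2a/\sqrt V$. Then (1) becomes
$$(\hat\tau_{\rm LS}-\tau)/\sqrt V=\langle u,\xi_1\rangle+\langle u',\xi_2\rangle. \tag{3}$$
The second term is conditionally Gaussian with variance at most one. The first can be of order $\sqrt d$, because $u$ depends on $y_1$. We remove most of it with an estimator of the form
$$\hat\tau=\hat\tau_{\rm LS}-\sqrt V\,\psi(X_1,y_1,X_2).$$

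**Theorem 3.** *For $d\ge2$, we have $\mathcal R_2(2,d)\le Cd^{3/4}$. For every $p>4$, we have $\mathcal R_p(2,d)\le C_p\,d^{(p-1)/2}\log d$.*

The policy need not be smooth or randomized, and no data are held out. The correction $\psi$ comes from a minimax argument, and we do not claim that it is efficiently computable.

**Remark 1.** Knowledge of the policy is essential here. Let $k=d-1$ and $\beta=(\tau,\theta)$, and let the first batch observe $Y=\theta+\xi$. For fixed $\theta_0$ and $\zeta\in\{\pm1\}$, consider the policy whose second batch is the single row $(1,x^\top)$, where $x=\zeta\sqrt k\,Z/\|Z\|^2$ and $Z=\theta_0-Y/2$.

Draw $\theta_0\sim N(0,I)$ and a uniform $\zeta$, and pair this policy with $\beta=(-\zeta\sqrt k,\theta_0)$. The last response is $\langle x,Y\rangle/2$ plus noise. Since $Z\sim N(0,I/2)$ is independent of $Y$, the data are independent of $\zeta$. As $V=1+k/\|Z\|^2$, a single estimator serving all two-batch policies has normalized risk at least $\mathbb E[k/V]\ge cd$.

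### 4.2 Lower Bound

**Theorem 4.** *For $d\ge2$, we have $\mathcal R_2(2,d)\ge cd^{2/3}$. For every $p\ge2$, we have $\mathcal R_p(2,d)\ge C_p^{-1}d^{(p-1)/2}\log d$. Both bounds hold for deterministic policies with $I/3\preceq S\preceq3I$.*

The exponent $2/3$ has a simple origin. A random code in dimension $k$, observed at its decoding threshold, has posterior variance of order $k$ in some direction with probability of order $k^{-1/2}$. Among $\sqrt k$ independent copies, one is in this state with constant probability, and the second batch ties the target to it. The total dimension is $d\asymp k^{3/2}$.

## 5 Sharp Stability Threshold

Finally, we allow any finite number of batches and restrict the Gram matrix instead. In this section $n$ denotes the scale of that matrix.

**Assumption 2 ($\delta$-stability).** For every realization, $\|S/n-I\|\le\delta$.

**Theorem 5.** *Let $d\ge2$ and $0\le\delta\le1/2$. Over policies satisfying Assumption 2,*
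$$\sup_{\rm policy}\ \inf_{\hat\tau}\ \sup_\beta\ n\,\mathbb E_\beta(\hat\tau-\tau)^2\ \asymp\ 1+\delta^2d .$$
*Least squares attains this rate. If $\delta\sqrt d\to0$, then $\sqrt n(\hat\tau_{\rm LS}-\tau)\to N(0,1)$ in distribution.*

The standard analysis bounds the bias by the instability $\delta$ times the estimation error $\sqrt{d/n}$. Theorem 5 shows that no estimator can remove this product. In particular, convergence of $S/n$ in operator norm does not suffice when $d$ grows.

---

# Supplementary Material

## A Additional Technical Lemmas

**Lemma 1.** *Under Algorithm 1 and the prior (2), the vectors $w_1,\dots,w_B$ are independent $N(0,I_k)$, and the data are independent of $\zeta$. Moreover,*
$$\frac kV\ge\frac1{10}\sum_{b=2}^{B-1}\|w_b\|^2 .$$

**Lemma 2.** *Let $\ell_h(x,\cdot)$ be the density of $N(x,1)$ with respect to $N(0,1+h)$. Let $(x,x')$ be a centered Gaussian pair with variances $h$ and correlation $r\in[0,1]$, and let $z\sim N(0,1+h)$ be independent of it. Then*
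$$\mathbb E[\ell_h(x,z)\ell_h(x',z)]\le(1+h)^r .$$

In the remaining lemmas, $\theta$ has a finitely supported prior on $\mathbb R^k$, and $Y_t=t\theta+W_t$ for an independent standard Brownian motion $W$. Let $m_t$ and $\Gamma_t$ be the posterior mean and covariance at time $t$. Write $Y=Y_1$ and $\xi=W_1$.

**Lemma 3.** *Let $k\le d$ and $d\ge2$. Let $u$ be a function of $Y$ and independent randomness, with $\|u\|\le1$. For every prior,*
$$\mathbb E\langle u,\theta-m_1\rangle^2\le\sqrt5\,d^{3/4},\qquad\mathbb E|\langle u,\theta-m_1\rangle|^p\le C_p\,d^{(p-1)/2}\log d\quad(p>4).$$

**Lemma 4.** *Let $k\ge C$.*

*(a) There are a prior and a unit vector $u(Y)$ such that, for all $p\ge2$,*
$$\inf_h\mathbb E|h(Y)-\langle u,\theta\rangle|^p\ge c\,2^{-p}k^{(p-1)/2}\log k .$$

*(b) There is a prior with $\mathbb P(\|\Gamma_1\|\ge ck)\ge c/\sqrt k$.*

*(c) Let $20/\sqrt k\le\eta\le1$. There are a prior, a finite grid from $1$ to $1+\eta$, and a stopping time $T$ of the observations on this grid, such that $\mathbb P(\|\Gamma_T\|\ge ck)\ge1/3$.*

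**Lemma 5.** *Let $k=d-1$, $\beta=(\tau,\theta)$ and $0<\eta\le1$. Let $T\ge1$ be a stopping time on a finite grid, possibly $T\equiv1$. Let $u$ be a unit vector determined by the grid observations up to $T$. Consider the policy that observes $Y_t$ on the grid up to $T$ and then uses the single row $(1,\eta u^\top)$. It has $V\le2$ and*
$$\inf_{\hat\tau}\sup_\beta\mathbb E_\beta|\hat\tau-\tau|^p\ge\frac{\eta^p}2\inf_h\mathbb E|h-\langle u,\theta\rangle|^p,$$
*where $h$ ranges over functions of the grid observations up to $T$.*

## B Proofs of Main Results

### B.1 Proof of Theorem 1

*Step 1: upper bound.* Let $P_b$ project onto the range of $X_b$. The vector $a$ is determined before $\xi_B$ is drawn. Hence $\langle X_Ba,\xi_B\rangle=\|X_Ba\|z$, where $z\sim N(0,1)$ is independent of the past. By (1) and Cauchy–Schwarz,
$$(\hat\tau_{\rm LS}-\tau)^2/V\le\sum_{b<B}\|P_b\xi_b\|^2+z^2 .$$
Given the past and $X_b$, the variable $\|P_b\xi_b\|^2$ is chi-squared with at most $d$ degrees of freedom. So the right side is stochastically dominated by $\chi^2_{(B-1)d+1}$. This gives all the upper bounds.

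*Step 2: lower bound.* Use the prior (2). By Lemma 1, given the data, $\tau$ is uniform on $\{\pm\sqrt k\}$. Since $V$ is a function of the data,
$$\mathbb E\frac{(\hat\tau-\tau)^2}V\ge\mathbb E\frac kV\ge\frac{(B-2)k}{10}.$$
Jensen's inequality gives $\mathcal R_p\ge\mathcal R_2^{p/2}$. ∎

### B.2 Proof of Corollary 1

Run Algorithm 1 with $B=3$ and one change. When forming $\nu_2$ and $\nu_3$, replace $w_j$ by a fixed vector of norm $\sqrt k$ if $\|w_j\|^2\notin[k/2,2k]$. Call the resulting vectors $\tilde w_j$.

By Lemma 1 and Chebyshev's inequality, this alters the data with probability at most $16/k$ under (2). For the unaltered data, every estimator errs by at least $\sqrt k$ with probability at least $1/2$. This proves the probability bound.

The quadratic form of $S$ is
$$Q(t,x,z)=\|x\|^2+2\Big\|z-\frac{t\tilde w_1}{\sqrt{2k}}\Big\|^2+4\Big\|x-\frac{t\tilde w_2}{2\sqrt k}\Big\|^2 .$$
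Minimizing over $x$ and $z$ gives the first bound below, and $\|v-v'\|^2\le2\|v\|^2+2\|v'\|^2$ gives the second:
$$t^2/10\le Q(t,x,z)\le9\,(t^2+\|x\|^2+\|z\|^2). \tag{4}$$
In particular $V\le10$. Also $\|x\|^2\le Q$ and $\|z\|^2\le Q+2t^2\le21Q$. Therefore $t^2+\|x\|^2+\|z\|^2\le32Q$. ∎

### B.3 Proof of Theorem 2

*Step 1: the Lasso.* We follow Bickel et al. (2009). Let $M=\sum_bX_b^\top\xi_b$. For real $t$, we have $\mathbb E\exp(tM_j-t^2S_{jj}/2)=1$, and $S_{jj}\le\kappa n$. Hence, with $\lambda=4\sqrt{\kappa n\log d}$, the event $\|M\|_\infty\le\lambda/2$ has probability at least $1-2/d$.

Let $\hat\beta$ minimize $\frac12\sum_b\|y_b-X_b\beta'\|^2+\lambda\|\beta'\|_1$ over $\beta'$. Put $v=\hat\beta-\beta$, and let $J$ be the support of $\beta$. On the event above,
$$v^\top Sv\le3\lambda\|v_J\|_1-\lambda\|v_{J^c}\|_1 .$$
Thus $\|v\|_1\le4\sqrt s\|v\|$ and $n\|v\|^2/\kappa\le3\lambda\sqrt s\|v\|$. This proves (a).

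*Step 2: the construction.* We work at unit scale. Set
$$s_0=\Big\lfloor\frac{s-1}2\Big\rfloor,\quad L=\Big\lfloor\frac{d-1}{2s_0}\Big\rfloor,\quad k=\Big\lfloor\frac{s_0\log L}9\Big\rfloor,\quad n_0=\Big\lfloor\frac n2\Big\rfloor .$$
Then $k\asymp s\log d$ and $n_0+3k\le n$.

Let $\alpha\in\mathbb R^{s_0L}$ consist of $s_0$ sections of length $L$. Each section has one nonzero entry, equal to $\sqrt{k/s_0}$, at an independent uniform position. With an independent uniform sign $\zeta$, put
$$\beta=(\zeta\sqrt k,\bar\beta),\qquad\bar\beta=(\alpha,\zeta\alpha,0)\in\mathbb R^{d-1}.$$
This vector is $s$-sparse.

Draw $A\in\mathbb R^{k\times s_0L}$ with independent $N(0,1/k)$ entries and $G\in\mathbb R^{n_0\times(d-1)}$ with independent $N(0,1/n_0)$ entries. Run the three batches of Corollary 1, taking $\theta^{\rm odd}$ and $\theta^{\rm even}$ to be $A$ times the first and second blocks of $\bar\beta$. Add the measurements $y_0=G\bar\beta+\xi_0$ to the first batch.

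*Step 3: comparison with a Gaussian prior.* Fix $\zeta$. Put $g=A\alpha$, $\epsilon_b=\zeta^{b+1}$ and $z_b=2^{(b-1)/2}g+\epsilon_b\xi_b$. Then $y_b=\epsilon_bz_b-2^{(b-1)/2}\zeta\nu_b$. So the data are a fixed function of $(A,G,y_0,z_1,z_2,z_3)$. Let $P$ be the law of this tuple.

Define a reference law $P'$ by keeping $(A,G)$ and drawing $g\sim N(0,I_k)$ and $y_0\sim N(0,(1+h)I)$ independently, where $h=2k/n_0$. The vectors $z_b$ depend on $g$ only through
$$\bar z=(z_1+\sqrt2z_2+2z_3)/\sqrt7=\sqrt7g+N(0,I).$$
Therefore
$$\frac{dP}{dP'}=\mathbb E_\alpha\prod_{i\le k}\ell_7\big(\sqrt7(A\alpha)_i,\bar z_i\big)\prod_{i\le n_0}\ell_h\big((G\bar\beta)_i,y_{0i}\big).$$
Two independent copies of $\alpha$ agree in $H\sim{\rm Bin}(s_0,1/L)$ sections. The rows of $A$ and $G$ are independent, so Lemma 2 with $r=H/s_0$ gives
$$\mathbb E_{P'}\Big(\frac{dP}{dP'}\Big)^2\le\mathbb E\,e^{(\log8+2)kH/s_0}\le\mathbb E\,L^{H/2}\le\exp(s_0/\sqrt L)=1+O(d^{-1/8}).$$
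By Markov's inequality, with probability at least $0.9$ over $(A,G)$, the conditional laws are within $O(d^{-1/16})$ in total variation for both signs.

Under $P'$, the vector $y_0$ is uninformative and the other responses follow the experiment of Corollary 1 under (2). For such $(A,G)$, every estimator thus errs by at least $\sqrt k$ with probability at least $1/2-16/k-O(d^{-1/16})$. This is at least $1/3$ for large $d$.

*Step 4: checking Assumption 1.* We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). If $D$ has $m$ rows and independent $N(0,1/m)$ entries, and $\gamma$ is a standard Gaussian vector, then
$$\mathbb E\sup_{v\in\mathcal U}\big|\|Dv\|-\|v\|\big|\le Cm^{-1/2}\,\mathbb E\sup_{v\in\mathcal U}|\langle\gamma,v\rangle| .$$
For $\mathcal U=\{\|v\|\le1,\ \|v\|_1\le4\sqrt s\}$, the right side is at most $C\sqrt{s\log d/m}$. Hence, with probability at least $0.8$, we have $\|Av\|\le C$ and $\big|\|Gv\|-\|v\|\big|\le1/4$ on the corresponding sets $\mathcal U$. Fix $(A,G)$ with these properties and the property in Step 3. The policy is now deterministic.

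Write $v=(t,\bar v)$, and let $v',v''$ be the first two blocks of $\bar v$. Then
$$v^\top Sv=Q(t,Av',Av'')+\|G\bar v\|^2 ,$$
so (4) gives $V\le10$. Now suppose $\|v\|=1$ and $\|v\|_1\le4\sqrt s$. By (4), $v^\top Sv\le C$. If $\|\bar v\|\ge1/2$, the second term is at least $1/16$. Otherwise $t^2\ge3/4$ and the first term is at least $3/40$. Rescaling by $\sqrt n$ proves (b). ∎

### B.4 Proof of Theorem 3

Fix the policy and $p$. Let $\rho$ be the claimed rate, namely $d^{3/4}$ or $d^{(p-1)/2}\log d$. Let $\Psi$ be the set of measurable functions $\psi(X_1,y_1,X_2)$ bounded by $\sqrt d$, and define
$$r_\beta(\psi)=\mathbb E_\beta|\psi-\langle u,\xi_1\rangle|^p .$$
By (3), it suffices to find $\psi\in\Psi$ with $\sup_\beta r_\beta(\psi)\le C_p\rho$.

*Step 1: finite priors.* Give $\beta$ a finitely supported prior and condition on $X_1$. Work in the range of $X_1$, which contains $u$ and has dimension at most $d$. Put $\theta=X_1\beta$, $Y=P_1y_1$ and $\xi=P_1\xi_1$. The rest of $y_1$ is independent noise, so Lemma 3 applies to $u$.

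The function $\psi_0=\langle u,Y-m_1\rangle$ satisfies $\psi_0-\langle u,\xi_1\rangle=\langle u,\theta-m_1\rangle$. Clipping $\psi_0$ to $[-\sqrt d,\sqrt d]$ adds at most $(\|\xi\|-\sqrt d)_+$ to the error. By Gaussian concentration, this has $p$-th moment at most $C_p$. So every finite prior has Bayes risk at most $R=C_p\rho$ over $\Psi$.

*Step 2: all parameters.* Let $\Psi_\beta=\{\psi\in\Psi:r_\beta(\psi)\le R+1\}$. Each $r_\beta$ is convex. If finitely many $\Psi_\beta$ had empty intersection, the separating hyperplane theorem would give a finite prior with Bayes risk at least $R+1$. This contradicts Step 1.

View $\Psi$ as a bounded subset of $L^2(\mathbb P_0)$. Since $\mathbb P_\beta\ll\mathbb P_0$, Fatou's lemma along almost surely convergent subsequences shows that $\Psi_\beta$ is closed. Being convex and bounded, it is weakly compact. The finite intersection property gives $\bigcap_\beta\Psi_\beta\ne\emptyset$. ∎

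### B.5 Proof of Theorem 4

For bounded $d$, the fixed design $S=I$ suffices. For large $d$, use Lemma 5 with $T\equiv1$ and $\eta=1$. This is a two-batch policy, and the eigenvalues of $S$ are $1$ and $(3\pm\sqrt5)/2$. Lemma 4(a) gives the bound on $\mathcal R_p$.

For $\mathcal R_2$, take $k=\lfloor(d-1)^{2/3}\rfloor$. Let $\theta\in\mathbb R^{d-1}$ consist of $\lfloor\sqrt k\rfloor$ independent draws from the prior of Lemma 4(b), padded with zeros. Its posterior covariance is block diagonal with independent blocks. Hence
$$\mathbb P(\|\Gamma_1\|\ge ck)\ge1-(1-c/\sqrt k)^{\lfloor\sqrt k\rfloor},$$
which is bounded below by a positive constant. Let $u$ be a measurably chosen top eigenvector of $\Gamma_1$. Then
$$\inf_h\mathbb E(h-\langle u,\theta\rangle)^2=\mathbb E\|\Gamma_1\|\ge cd^{2/3},$$
and Lemma 5 completes the proof. ∎

### B.6 Proof of Theorem 5

Rescale so that $n=1$.

*Step 1: upper bound.* With $M=\sum_bX_b^\top\xi_b$,
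$$\hat\tau_{\rm LS}-\tau=M_1+e_1^\top(S^{-1}-I)M .$$
We have $\|S^{-1}-I\|\le2\delta$ and $\mathbb EM_j^2=\mathbb ES_{jj}\le3/2$. So the second term has second moment at most $6\delta^2d$, and the risk is at most $3+12\delta^2d$.

Conditioning on successive batches gives $\mathbb E\exp(itM_1+t^2S_{11}/2)=1$. Since $|S_{11}-1|\le\delta$, it follows that $M_1\to N(0,1)$ when $\delta\to0$. This proves the normal limit.

*Step 2: lower bound.* The fixed design $S=I$ has minimax risk one. This suffices if $d$ is bounded or $\delta<60/\sqrt{d-1}$.

Otherwise apply Lemmas 4(c) and 5 with $k=d-1$ and $\eta=\delta/3$, taking $u$ to be a top eigenvector of $\Gamma_T$. The policy satisfies
$$\|S-I\|\le(T-1)+\eta+\eta^2\le\delta .$$
Its minimax risk is at least $\eta^2\,\mathbb E\|\Gamma_T\|/2\ge c\delta^2d$. ∎

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

Condition on $\zeta$ and put $\epsilon_b=\zeta^{b+1}$, so that $\theta_{[b]}=\epsilon_bg$. Define
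$$r_b=2^{b/2}\Big(g-\sum_{j\le b}2^{-j/2}\epsilon_jw_j\Big),\qquad r_0=g .$$
The product $\epsilon_b\epsilon_j$ equals $1$ if $b-j$ is even and $\zeta$ otherwise. Hence
$$\theta_{[b]}-\zeta\nu_b-\mu_b=2^{-(b-1)/2}\epsilon_br_{b-1},$$
and therefore
$$w_b=\frac{\epsilon_br_{b-1}+\xi_b}{\sqrt2},\qquad r_b=\frac{r_{b-1}-\epsilon_b\xi_b}{\sqrt2}.$$
This is an orthogonal transformation of $(r_{b-1},\xi_b)$. By induction, $w_1,\dots,w_b,r_b$ are independent standard Gaussian vectors for either value of $\zeta$. The data are a function of $(w_b)$ that does not involve $\zeta$, which proves independence.

By the definition of $V$,
$$\frac kV=\min_{x^{\rm odd},\,x^{\rm even}}\sum_{b=1}^B2^{b-1}\|x_{[b]}-\nu_b\|^2 .$$
Each index belongs to at most two of the pairs $(b,b+2)$ with $1\le b\le B-2$. Give each pair half the weight of each of its members. Since $\nu_{b+2}-\nu_b=2^{-(b+1)/2}w_{b+1}$, the pair contributes at least
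$$\min_x\big\{2^{b-2}\|x-\nu_b\|^2+2^b\|x-\nu_{b+2}\|^2\big\}=\frac{2^b}5\|\nu_{b+2}-\nu_b\|^2=\frac{\|w_{b+1}\|^2}{10}.$$
Summing over the pairs proves the bound. ∎

### C.2 Proof of Lemma 2

Put $q=h/(1+h)$. In terms of the orthonormal Hermite polynomials $H_j$, Mehler's formula reads
$$\ell_h(x,z)=\sum_{j\ge0}q^{j/2}H_j(x/\sqrt h)\,H_j(z/\sqrt{1+h}),$$
with convergence in $L^2$. The expectation in the lemma therefore equals $\sum_j(qr)^j=(1-qr)^{-1}$. By convexity in $r$, we have $-\log(1-qr)\le-r\log(1-q)=r\log(1+h)$. ∎

### C.3 Proof of Lemma 3

*Step 1: the squared covariance.* Write $m=m_1$, $\Gamma=\Gamma_1$ and $Z=\theta-m$. Differentiating the posterior weights shows that the Jacobian of $m$ in $Y$ is $\Gamma$. Both $m$ and $\Gamma$ are bounded. Gaussian integration by parts, conditionally on $\theta$, gives
$$\mathbb E\big[(\|\xi\|^2-k)\|Z\|^2\big]=\mathbb E\langle\xi,\nabla_\xi\|Z\|^2\rangle=-2\,\mathbb E[\xi^\top\Gamma Z].$$
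Substitute $\xi=(Y-m)-Z$ and condition on $Y$. The right side becomes $2\,\mathbb E\operatorname{tr}\Gamma^2$.

Since $Z=\mathbb E[\xi\mid Y]-\xi$, we have $\mathbb E\|Z\|^4\le16k(k+2)\le48k^2$. Cauchy–Schwarz now yields
$$\mathbb E\operatorname{tr}\Gamma^2\le\tfrac12\sqrt{2k\cdot48k^2}\le5d^{3/2}. \tag{5}$$
Consequently $\mathbb E\langle u,Z\rangle^2=\mathbb E\,u^\top\Gamma u\le\sqrt5\,d^{3/4}$.

*Step 2: a tail bound.* Applying (5) to $\sqrt t\,\theta$ gives $\mathbb E\operatorname{tr}\Gamma_t^2\le5d^{3/2}$ for $t\ge1$. The posterior mean satisfies $dm_t=\Gamma_t\,d\widetilde W_t$ for a Brownian motion $\widetilde W$ (Eldan, 2013; El Alaoui and Montanari, 2022). So for every $\varepsilon>0$,
$$\mathbb E\|m_{1+\varepsilon}-m_1\|^2\le5\varepsilon d^{3/2}.$$

Put $z=\langle u,W_{1+\varepsilon}-W_1\rangle/\sqrt\varepsilon$. Let $\bar z$ be its conditional mean given $u$ and the observations up to time $1+\varepsilon$. Then
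$$\langle u,\theta-m_{1+\varepsilon}\rangle=(\bar z-z)/\sqrt\varepsilon .$$
Given $u$, the variable $z$ is centered Gaussian with variance at most one. The Cauchy–Schwarz and Jensen inequalities give $\mathbb Ee^{t(\bar z-z)}\le e^{2t^2}$ for real $t$. Thus
$$\mathbb P(|\langle u,Z\rangle|>x)\le2e^{-\varepsilon x^2/32}+20\varepsilon d^{3/2}/x^2 .$$
Choosing $\varepsilon=16\log d/x^2$ gives
$$\mathbb P(|\langle u,Z\rangle|>x)\le2d^{-1/2}+320\,d^{3/2}x^{-4}\log d. \tag{6}$$

*Step 3: higher moments.* For $p>4$, integrating (6) against $px^{p-1}$ over $[0,4\sqrt d]$ gives at most $C_pd^{(p-1)/2}\log d$.

For larger values, put $D=(\|\xi\|-\sqrt d)_+$. Then $\|Z\|\le2\sqrt d+D+\mathbb E[D\mid Y]$. On the event $\|Z\|>4\sqrt d$, we therefore have $\|Z\|\le2(D+\mathbb E[D\mid Y])$. This event contributes at most $4^p\,\mathbb ED^p\le C_p$. ∎

### C.4 Proof of Lemma 4

Let $\lambda=(2\pi e)^{-k/2}$. Choose a cube $K$ so large that $N=\lambda\operatorname{vol}(K)$ is an integer at least $k$, and a fraction at least $1-1/k$ of $K$ lies farther than $3\sqrt k$ from the boundary. Call such points *interior*.

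Draw codewords $c_1,\dots,c_N$ independently and uniformly from $K$, and let $\theta=c_J$ with $J$ uniform. All posteriors are conditional on the codebook. We prove each claim on average over the codebook, so it holds for some fixed codebook.

*Step 1: the competing codewords.* Let $\varphi$ be the $N(0,I_k)$ density. At time one, the posterior weights are proportional to
$$\omega_j=\varphi(Y-c_j)/\lambda=\exp\{(k-\|Y-c_j\|^2)/2\}.$$
Condition on $(J,c_J,\xi)$, with $c_J$ interior and $\|\xi\|^2\le2k$. The other codewords remain independent and uniform. For every measurable set $E$,
$$\mathbb E\sum_{j\ne J}\omega_j\mathbf 1(c_j-Y\in E)=\frac{N-1}N\int_{E\cap(K-Y)}\varphi. \tag{7}$$
Put $r^2=k+\frac12\log k$. We record three facts, with $o(1)$ referring to $k\to\infty$.

(i) With probability $1-o(1)$, no competitor is within distance $r$ of $Y$. Indeed, Stirling's formula bounds their expected number by $(\pi k)^{-1/2}(r^2/k)^{k/2}\le k^{-1/4}$.

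(ii) With probability $1-o(1)$, the competitors with $\langle c_j-Y,\xi\rangle\ge0$ have total weight at least $1/8$. To see this, take
$$E=\{z:r^2<\|z\|^2\le2k,\ \langle z,\xi\rangle\ge0\}\subset K-Y .$$
The mean in (7) tends to $1/4$. The summands are independent and at most $k^{-1/4}$, so the variance is at most $k^{-1/4}$.

(iii) With probability at least $3/4$, all competitors together have weight at most $4$. This follows from (7) and Markov's inequality.

*Step 2: parts (a) and (b).* Let $c^*$ be the codeword nearest to $Y$, let $\pi^*$ be its posterior probability, and put $u=(c^*-Y)/\|c^*-Y\|$. Let $\mathcal G$ be the event that $\|c^*-Y\|\ge\sqrt k$ and the halfspace $\{\langle u,\theta-Y\rangle\le0\}$ has posterior probability at least $1/40$. This event is determined by $Y$ and the codebook.

On $\mathcal G$, any estimate of $\langle u,\theta\rangle$ errs by at least $\sqrt k/2$ either at $c^*$ or throughout the halfspace. Its posterior $p$-th moment is therefore at least
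$$\frac{\pi^*}{40}\Big(\frac{\sqrt k}2\Big)^p. \tag{8}$$

Suppose that $k\le\|\xi\|^2\le r^2$ and (i)–(iii) hold. Then $c^*=\theta$, $u=-\xi/\|\xi\|$ and $\sum_j\omega_j\le5$, so $\mathcal G$ holds. The $\chi_k^2$ density is at least $c/\sqrt k$ on $[k,k+\sqrt k]$. Hence
$$\mathbb E[\pi^*\mathbf 1_{\mathcal G}]=\mathbb P(\theta=c^*,\ \mathcal G)\ge c\log k/\sqrt k .$$
Together with (8), this proves (a).

If in addition $\|\xi\|^2\le k+2$, then $\pi^*\ge1/(5e)$. This smaller event has probability at least $c/\sqrt k$. On it, (8) with $p=2$ gives $u^\top\Gamma_1u\ge ck$, which proves (b).

*Step 3: a stopping time.* Let $\pi_t^*$ be the largest posterior probability at time $t$.

If $r^2<\|\xi\|^2\le2k$ and (i) and (ii) hold, then $\pi_1^*\le8k^{-1/4}$. So $\mathbb P(\pi_1^*<0.4)\ge1/2-o(1)$.

At time $t=1+\eta$, use as weights the $N(0,I/t)$ densities at $Y_t/t-c_j$, divided by $\lambda$. As in (7), the competitors have total weight at most $20$ with probability at least $0.95$. The true codeword has log-weight
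$$\frac k2\log(1+\eta)+\frac{k-\|W_t\|^2/t}2 .$$
By Chebyshev's inequality, this is at least $k\eta/4-4\sqrt k\ge\sqrt k$ with probability at least $0.95$. Hence $\mathbb P(\pi_{1+\eta}^*\ge1/2)\ge0.9$.

The path $t\mapsto\pi_t^*$ is continuous. Choose a grid so fine that, with probability at least $0.99$, all its increments along the grid are at most $0.1$. Let $T$ be the first grid time with $\pi_t^*\ge0.4$, or $1+\eta$ if there is none. Then
$$\mathbb P(0.4\le\pi_T^*\le0.5)\ge0.39-o(1).$$

*Step 4: part (c).* Call a codeword $c_j$ *typical* if no other codeword is within $\sqrt k/2$ of it and $\big|\|c_j-Y\|^2-k\big|\le k/16$. This property is determined by $Y$ and the codebook.

The expected number of competitors within $\sqrt k/2$ of $\theta$ is at most $2^{-k}$. So $\theta$ is typical with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$, the atypical codewords have posterior probability at most $1/4$ at time $T$.

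Combining this with Step 3, the following holds with probability at least $1/3$. The most probable codeword $\bar c$ at time $T$ is typical and has posterior probability at least $0.4$, while the other typical codewords have total posterior probability at least $1/4$. Each such codeword $c_j$ satisfies
$$2\langle\bar c-Y,\bar c-c_j\rangle=\|\bar c-Y\|^2+\|\bar c-c_j\|^2-\|c_j-Y\|^2\ge k/8 .$$
The two groups are thus separated by at least $\sqrt k/17$ in the direction of $\bar c-Y$. It follows that $\|\Gamma_T\|\ge0.4\cdot0.25\cdot k/289$. ∎

### C.5 Proof of Lemma 5

An increment of $Y_t$ over a time step $\Delta$ is equivalent to a batch with design $\sqrt\Delta\,(0,I_k)$. The policy therefore has
$$S=\operatorname{diag}(0,TI_k)+(1,\eta u^\top)^\top(1,\eta u^\top),\qquad V=1+\eta^2/T\le2 .$$

Suppose $\|\theta\|\le R$ on the support of the prior, and let $\tau$ be independent and uniform on $[-2R,2R]$. Reveal the noise of the last observation, so that the estimator sees $O=\tau+\eta\langle u,\theta\rangle$.

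Given $\theta$ and the earlier data, $O$ has density $1/(4R)$ on $[-R,R]$. So the event $|O|\le R$ has probability $1/2$ and is independent of $\theta$ and the earlier data. Conditionally on this event, $O$ is also independent of them. Finally,
$$\hat\tau-\tau=\eta\Big(\langle u,\theta\rangle-\frac{O-\hat\tau}\eta\Big).$$
On the event $|O|\le R$, the quantity $(O-\hat\tau)/\eta$ is a randomized estimator of $\langle u,\theta\rangle$ based only on the observations up to $T$. The bound follows. ∎
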